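# Mixing First and Second Order Diffusion Edge by Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion load balancing has a first order scheme (FOS) and a faster second order scheme (SOS), which differ in a single parameter $\beta$. We ask what happens when different edges of one network use different values of $\beta$.

We obtain three main results. The first two concern divisible load and are stated here for diffusion matrices without negative eigenvalues. First, if each edge switches between FOS and optimally tuned SOS at arbitrary times, the process still converges at the FOS rate, up to a constant factor. Second, for fixed values $1\le\beta_e\le\beta_{\rm opt}$ the asymptotic rate lies between $\gamma^*$ and $2\gamma^*$, where $\gamma^*$ is the spectral gap of the network after the weight of each edge is multiplied by $\beta_e/(2-\beta_e)$. On tori of fixed dimension at least two, a random mixture therefore has the speed of FOS below the percolation threshold and that of SOS above it, up to constant factors.

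Third, a mixture can be both fast and accurate for indivisible tokens. On such tori, with side length divisible by four, a fixed pattern of FOS and SOS edges converges within a constant factor of the SOS time. Its deviation under randomized rounding is w.h.p. $O(\log n)$ in dimension two and $O(\sqrt{\log n})$ in higher dimensions.

## I. Introduction

A diffusion algorithm balances load on a network by letting neighbors exchange load in synchronous rounds. In FOS the flow over an edge is proportional to the load difference of its endpoints. SOS adds a multiple of the previous flow. With the best parameter, this reduces the dependence of the running time on the spectral gap $1-\lambda$ from $1/(1-\lambda)$ to $1/\sqrt{1-\lambda}$ [17].

Akbari, Berenbrink, Elsässer and Kaaser [1] study both schemes for indivisible tokens. In their experiments SOS leaves a larger imbalance than FOS, so they run SOS first and then switch the whole network to FOS in one round. They also suggest the local load difference as an indicator for the switch, since nodes lack a global view.

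If the decision is taken locally, however, edges will not switch together. Some will run SOS while others run FOS. The resulting process is not a polynomial in the diffusion matrix, and the usual analysis by eigenvectors does not apply. Is such a process stable? How fast is it? Can a mixture be preferable to both pure schemes?

We answer these questions. Local switching is safe. A fixed parameter $\beta_e\le\beta_{\rm opt}$ acts like a change in the weight of edge $e$, so the speed depends on how well the SOS edges connect the network. Finally, FOS edges placed between the SOS edges absorb rounding errors. On tori, this allows a fixed pattern in space to replace the switch in time.

## II. Models and Results

*a) Mixed Schemes:* Let $G=(V,E)$ be a connected graph with $n$ nodes and maximum degree $d$. Parallel edges are allowed. Node $i$ has speed $s_i\ge1$, and edge $e$ has weight $\alpha_e>0$, where $\sum_{e\ni i}\alpha_e\le s_i$. The network is *homogeneous* if all speeds are $1$. We write $x(t)$ for the load vector at the start of round $t$ and $\bar x$ for the balanced vector, which is proportional to the speeds. The number $K\ge1$ bounds the initial discrepancy.

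Orient the edges arbitrarily. In a *mixed scheme*, the flow over $e=(i,j)$ in round $t\ge1$ is
$$y_e(t)=(\beta_e(t)-1)\,y_e(t-1)+\beta_e(t)\,\alpha_e\Big(\frac{x_i(t)}{s_i}-\frac{x_j(t)}{s_j}\Big),\qquad 1\le\beta_e(t)\le2. \tag{1}$$
The value $\beta_e(t)=1$ gives FOS. As in [1], round $0$ uses FOS and loads may become negative. The scheme is *static* if $\beta_e(t)=\beta_e$ for all $t\ge1$.

We use the normalized variables
$$\xi_i=\frac{x_i-\bar x_i}{\sqrt{s_i}},\qquad \eta_e=\frac{y_e}{\sqrt{\alpha_e}},\qquad (B\xi)_e=\sqrt{\alpha_e}\Big(\frac{\xi_i}{\sqrt{s_i}}-\frac{\xi_j}{\sqrt{s_j}}\Big).$$
The vector $\xi$ lies in the range $H$ of $B^T$, which is the orthogonal complement of $(\sqrt{s_i})_i$. Put $\sigma_e=\beta_e-1$, and regard edge parameters as diagonal matrices. The process becomes
$$\eta(t)=\sigma\,\eta(t-1)+\beta\,B\xi(t),\qquad \xi(t+1)=\xi(t)-B^T\eta(t). \tag{2}$$
With the convention $\eta(-1)=-B\xi(0)$, this also describes round $0$, whatever $\beta$ is used there. Norms are Euclidean unless indicated otherwise.

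Let $L=B^TB$. The diffusion matrix $M$ is similar to $I-L$. Let $\lambda$ be its second largest eigenvalue and $\lambda_n$ its smallest. Throughout we assume
$$\lambda>0\qquad\text{and}\qquad\theta:=(1+\lambda_n)/2>0 .$$
The usual weights $\alpha_{ij}=1/(\max(d_i,d_j)+1)$ give $\theta\ge1/(d+1)$. If $M$ has no negative eigenvalue, then $\theta\ge1/2$.

We call $c_e=(2-\beta_e)/\beta_e$ the *friction* of $e$. FOS has friction $1$, and $\beta_{\rm opt}=2/(1+\sqrt{1-\lambda^2})$ has friction $c_0=\sqrt{1-\lambda^2}$. For positive numbers $b=(b_e)$, let $\gamma(b)$ be the smallest eigenvalue of $B^TbB$ on $H$. This is the spectral gap of the network with weights $\alpha_eb_e$. It is nondecreasing in each $b_e$, and $\gamma(1)=1-\lambda$.

*b) Randomized Rounding:* We use the algorithm of [1]. The scheduled flows are computed by (1) from the actual loads and the actual previous flows. Each node rounds its outgoing flows down. If their fractional parts $f_e$ sum to $f>0$, the node takes $\lceil f\rceil$ further tokens. Independently, each of these crosses $e$ with probability $f_e/\lceil f\rceil$, and stays with the remaining probability. The *deviation* is the difference between the discrete and the continuous load. "W.h.p." means with probability $1-n^{-\Omega(1)}$.

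*c) Earlier Work:* SOS is due to Muthukrishnan, Ghosh and Schultz [17] and was extended to heterogeneous networks in [13]. The polynomial schemes of [7], [11] vary their coefficients over time but use the same ones on all edges. We know of no earlier analysis of edge-dependent $\beta$ in load balancing.

For randomized SOS on homogeneous networks, [1] proves a deviation of $O(d\sqrt{\log n}/(1-\lambda)^{3/4})$. For FOS on tori of fixed dimension it is $O(\sqrt{\log n})$ [22]. Matching-based protocols reach constant discrepancy, but on the first order time scale [6]. A deviation of $O(d)$ is possible if one also simulates the continuous process and imitates its cumulative flow [2]. Like [1], we consider schemes that remember only the flows of the previous round.

Several of our tools are classical. Local relaxation factors have a long history in successive over-relaxation [8], and the decrease of energy in Lemma 1 is the mechanism of Ostrowski's theorem [18]. Adding a cross term to the energy is standard in hypocoercivity [12]. Real and nonreal eigenvalues are treated separately as for damped strings [10]. The amplification of additive noise by translation-invariant second order dynamics on tori is studied in [3], [16].

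### A. New Results

*Result I.* For constant $\theta$, every continuous mixed scheme with $\beta_e(t)\le\beta_{\rm opt}$ converges in $O(\log(Kns_{\max})/(1-\lambda))$ rounds, even if an adversary chooses the parameters. On homogeneous networks no load falls more than $3\sqrt{n/\theta}\,\Delta(0)$ below the average, even within a round. Here $\Delta(0)=\|x(0)-\bar x\|_\infty$. The bound of [1] for pure SOS is $O(\sqrt n\,\Delta(0)/\sqrt{1-\lambda})$.

*Result II.* For continuous static schemes with $\beta_e\le\beta_{\rm opt}$, we determine the asymptotic rate within a factor of two, provided negative eigenvalues of $M$ do not dominate. On tori of fixed dimension at least two, a random mixture changes from first order to second order speed at the bond percolation threshold.

*Result III.* We bound the rounding deviation of static mixtures on homogeneous networks by a Green function. On the two-dimensional torus with side divisible by four, we obtain SOS speed with deviation $O(\log n)$. The bound of [1] for SOS is $O(n^{3/4}\sqrt{\log n})$ there. On any regular graph, running both schemes at half weight on each link gives SOS speed and deviation $O(d\sqrt{\log n}/(1-\lambda)^{1/8})$.

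## III. General Framework for Mixed Schemes

In this section the parameters may depend on time in any way. The two lemmas hold for all initial states $\xi(0)\in H$, $\eta(-1)\in\mathbb R^E$.

Let $N=I-\frac12BB^T$. Since $\|B\|^2=2(1-\theta)$, we have $\theta I\preceq N\preceq I$. Define
$$m(t)=\xi(t)+\tfrac12B^T\eta(t-1),\qquad \mathcal E(t)=\|m(t)\|^2+\tfrac12\langle\eta(t-1),N\eta(t-1)\rangle .$$
Expanding gives $\mathcal E(t)=\|\xi(t)\|^2-\frac12\|B\xi(t)\|^2+\frac12\|\eta(t-1)+B\xi(t)\|^2$. The two expressions show that
$$\theta\|\xi(t)\|^2\le\mathcal E(t),\qquad \theta\|\eta(t-1)\|^2\le2\mathcal E(t). \tag{3}$$
If round $0$ uses FOS, then $\mathcal E(0)\le\|\xi(0)\|^2$.

For a fixed round $t$, with friction $c=c(t)$, we abbreviate
$$u=\frac{m(t)+m(t+1)}2,\quad v=\frac{\eta(t-1)+\eta(t)}2,\quad \dot\eta=\eta(t)-\eta(t-1),\quad P=\langle v,cv\rangle .$$

**Lemma 1.** *We have $\mathcal E(t+1)=\mathcal E(t)-2P$ and $\mathcal E(t)\le\frac4\theta(\|u\|^2+\|v\|^2)$.*

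*Proof.* The first equation of (2) says $2v=\beta(\eta(t-1)+B\xi(t))$. Since $2/\beta=1+c$, this is $B\xi(t)=cv+\frac12\dot\eta$. The second gives $m(t+1)=\xi(t)-\frac12B^T\eta(t)$, so $u=\xi(t)-\frac14B^T\dot\eta$. Hence
$$m(t+1)-m(t)=-B^Tv,\qquad \tfrac12N\dot\eta=Bu-cv. \tag{4}$$
It follows that $\mathcal E(t+1)-\mathcal E(t)=-2\langle u,B^Tv\rangle+\langle v,N\dot\eta\rangle=-2P$.

By the parallelogram law and (4),
$$\frac{\mathcal E(t)+\mathcal E(t+1)}2=\|u\|^2+\tfrac12\|v\|^2+\tfrac18\langle\dot\eta,N\dot\eta\rangle .$$
The last term is at most
$$\frac{\|Bu-cv\|^2}{2\theta}\le\frac{2(1-\theta)\|u\|^2+\|v\|^2}{\theta}.$$
So the right side is at most $\frac2\theta(\|u\|^2+\|v\|^2)$. Finally, $\mathcal E(t+1)\ge0$. ∎

The energy does not involve $\beta$, so it decreases under all parameter choices. To obtain a rate, we compare the current flow with the cheapest balancing flow, where the cost of an edge is its friction.

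**Lemma 2.** *Let $\kappa,\bar c_e\in(0,1]$ satisfy $\kappa\bar c_e\le c_e(t)\le\bar c_e$ for all $e$ and $t$. Put $\bar c_{\min}=\min_e\bar c_e$ and $\rho=\min\{\gamma(1/\bar c),\,\kappa\bar c_{\min}\}$. Then*
$$\mathcal E(t)\le3e^{-\theta\rho t/12}\,\mathcal E(0).$$

*Proof.* Write $\|f\|_*^2=\langle f,\bar cf\rangle$ for edge vectors. On $H$ define $R=\bar c^{-1}B\,(B^T\bar c^{-1}B)^{-1}$. For $h\in H$ we have
$$B^TRh=h,\qquad \|Rh\|_*^2=\langle h,(B^T\bar c^{-1}B)^{-1}h\rangle\le\|h\|^2/\rho .$$
In particular $\|Rh\|\le\|h\|/\rho$. The map $RB^T$ is idempotent and $\bar cRB^T$ is symmetric. So $RB^T$ is an orthogonal projection for $\|\cdot\|_*$.

Let $X(t)=\frac12\langle Rm(t),N\eta(t-1)\rangle$. Then
$$\rho|X(t)|\le\tfrac12\|m(t)\|\,\|N\eta(t-1)\|\le\tfrac12\mathcal E(t).$$
By (4) and the product rule for differences,
$$X(t+1)-X(t)=\|u\|^2-\langle Ru,cv\rangle-\tfrac12\langle RB^Tv,Nv\rangle .$$
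We bound the two inner products by
$$|\langle Ru,cv\rangle|\le\|Ru\|_*\sqrt P\le\frac{\|u\|^2}2+\frac P{2\rho},\qquad |\langle RB^Tv,Nv\rangle|\le\frac{\|v\|_*^2}{\bar c_{\min}}\le\frac P\rho .$$
Thus $X(t+1)-X(t)\ge\frac12\|u\|^2-P/\rho$.

The function $\Psi=\mathcal E-\rho X$ lies between $\frac12\mathcal E$ and $\frac32\mathcal E$. Using $P\ge\rho\|v\|^2$ and Lemma 1,
$$\Psi(t+1)-\Psi(t)\le-P-\frac\rho2\|u\|^2\le-\frac{\theta\rho}8\mathcal E(t)\le-\frac{\theta\rho}{12}\Psi(t).$$
Iterating proves the lemma. ∎

Following [1], the *transient load* $\breve x_i(t)$ is the load of $i$ after it has sent, but before it has received, the flows of round $t$.

**Theorem 3.** *Consider any continuous mixed scheme. The parameters may depend on the entire history.*

1. *For all $i$ and $t$, we have $\breve x_i(t)\ge\bar x_i-3\sqrt{s_i/\theta}\,\|\xi(0)\|$.*
2. *If $\beta_e(t)\le\beta_{\rm opt}$ for all $e$ and $t$, then $\|\xi(t)\|^2\le\frac3\theta e^{-\theta(1-\lambda)t/12}\|\xi(0)\|^2$.*

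*Proof.* By Cauchy–Schwarz, node $i$ sends at most $\sum_{e\ni i}\sqrt{\alpha_e}|\eta_e(t)|\le\sqrt{s_i}\|\eta(t)\|$. Hence
$$\breve x_i(t)\ge\bar x_i-\sqrt{s_i}\,(\|\xi(t)\|+\|\eta(t)\|).$$
Statement (1) follows from (3), since $\mathcal E$ never increases. For (2), apply Lemma 2 to the realized parameters with $\bar c_e=1$ and $\kappa=c_0$. As $c_0\ge1-\lambda$, we get $\rho=1-\lambda$. ∎

## IV. Static Mixed Schemes

### A. The Rate of Convergence

For a static scheme put $\gamma^*=\gamma(1/c)$. This is the spectral gap of the network with weights
$$\alpha_e\cdot\frac{\beta_e}{2-\beta_e}.$$
These weights may be far too large for FOS to be stable with them. Define the *convergence factor*
$$r=\sup_{x(0)}\ \limsup_{t\to\infty}\|\xi(t)\|^{1/t}.$$
We call $1-r$ the *asymptotic rate* and $1/(1-r)$ the *relaxation time*.

**Theorem 4.** *Every continuous static scheme with $1\le\beta_e\le\beta_{\rm opt}$ satisfies:*

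1. *$\|\xi(t)\|^2\le\frac3\theta e^{-\theta\gamma^*t/12}\|\xi(0)\|^2$ for all $t$.*
2. *$1-2\gamma^*\le r\le\max\{1-\gamma^*,-\lambda_n\}$.*

*Proof of (1).* All frictions are at least $c_0$, so $\gamma^*\le(1-\lambda)/c_0\le c_0$. Lemma 2 with $\bar c=c$ and $\kappa=1$ therefore has $\rho=\gamma^*$. Now use (3).

*Proof of (2).* Let $\zeta_0=\sqrt{\beta_{\rm opt}-1}\in(0,1)$. Then
$$\sigma_e\le\zeta_0^2=\frac{1-c_0}{1+c_0},\qquad \lambda=\frac{2\zeta_0}{1+\zeta_0^2}.$$
A number $\zeta\ne0$ is an eigenvalue of the iteration (2) exactly if some nonzero complex pair $(\xi,\eta)$, with $\xi$ in the complexification of $H$, satisfies
$$(1-\zeta)\xi=B^T\eta,\qquad(\zeta-\sigma)\eta=\zeta\beta B\xi. \tag{5}$$
By Lemma 2, all eigenvalues have $|\zeta|<1$.

*Real eigenvalues in $[\zeta_0,1]$.* In this range (5) is equivalent to
$$B^Tb(\zeta)B\,\xi=(1-\zeta)\xi,\qquad b_e(\zeta)=\frac{\beta_e\zeta}{\zeta-\sigma_e},$$
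with $\xi\ne0$. The product $c_eb_e(\zeta)=(1-\sigma_e)\zeta/(\zeta-\sigma_e)$ is nonincreasing in $\zeta$ and nondecreasing in $\sigma_e$. It therefore lies in $[1,1+\zeta_0]$, and
$$\gamma^*\le\gamma(b(\zeta))\le2\gamma^*. \tag{6}$$
So every eigenvalue in this range satisfies $1-\zeta\ge\gamma^*$.

At $\zeta=1$ we have $\gamma(b(\zeta))>1-\zeta$. At $\zeta=\zeta_0$ we have $b_e\le(1+\zeta_0^2)/(1-\zeta_0)$, and hence
$$\gamma(b(\zeta_0))\le(1-\lambda)\frac{1+\zeta_0^2}{1-\zeta_0}=1-\zeta_0 .$$
By continuity, some $\zeta_1\in[\zeta_0,1)$ satisfies $\gamma(b(\zeta_1))=1-\zeta_1$. It is an eigenvalue, and (6) gives
$$\max\{\zeta_0,\,1-2\gamma^*\}\le\zeta_1\le1-\gamma^*. \tag{7}$$

*Other eigenvalues.* In (5) we have $\eta\neq0$, since $B$ is injective on $H$. Eliminating $\xi$ gives
$$\big[(I+c)\zeta^2-2(I-BB^T)\zeta+(I-c)\big]\eta=0 .$$
Taking the Hermitian product with $\eta$, we obtain real numbers $\tilde c\in[c_0,1]$ and $\mu\ge\lambda_n$ such that
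$$(1+\tilde c)\zeta^2-2\mu\zeta+(1-\tilde c)=0 .$$
If $\zeta$ is not real, then $|\zeta|^2=(1-\tilde c)/(1+\tilde c)\le\zeta_0^2$. If $\zeta<0$, then $2\mu\zeta=2\zeta^2+(1-\tilde c)(1-\zeta^2)\ge2\zeta^2$, so $|\zeta|\le-\mu\le-\lambda_n$. The remaining eigenvalues lie in $[0,\zeta_0)$. Together with (7), this proves the upper bound on $r$.

*The eigenvalue $\zeta_1$ shows in the loads.* Take a real $\psi\in H\setminus\{0\}$ with $B^Tb(\zeta_1)B\psi=(1-\zeta_1)\psi$. Define
$$q=\sigma(\zeta_1-\sigma)^{-1}B\psi,\qquad \phi(t)=\langle\psi,\xi(t)\rangle-\langle q,\eta(t-1)\rangle .$$
Then $\sigma(B\psi+q)=\zeta_1q$ and $\beta(B\psi+q)=b(\zeta_1)B\psi$. By (2),
$$\phi(t+1)=\langle\psi,\xi(t)\rangle-\langle B\psi+q,\ \sigma\eta(t-1)+\beta B\xi(t)\rangle=\zeta_1\phi(t).$$
Start from $\xi(0)=\psi$. Then $\phi(0)=\|\psi\|^2+\langle q,B\psi\rangle>0$.

Suppose that $\limsup\|\xi(t)\|^{1/t}<\zeta_1$. Since $\sigma_e<\zeta_1$, equation (2) gives the same for $\eta(t)$. This contradicts $\phi(t)=\zeta_1^t\phi(0)$. Hence $r\ge\zeta_1\ge1-2\gamma^*$. ∎

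Neither constant in statement (2) can be improved. Suppose $\lambda_n\ge0$. Pure FOS has $1-r=\gamma^*$. Pure SOS has $1-r=1-\zeta_0=(1+\zeta_0)\gamma^*$, and $\zeta_0\to1$ as $\lambda\to1$.

### B. Random Mixtures on Tori

Consider the homogeneous torus $\mathbb Z_\ell^D$ with fixed $D\ge2$ and $\alpha_e=1/(2D+1)$. Here $n=\ell^D$, $\theta=\Omega(1)$, $1-\lambda=\Theta(\ell^{-2})$ and $c_0=\Theta(1/\ell)$. Let $p_c$ be the critical probability of bond percolation on $\mathbb Z^D$. For $D=2$ it equals $1/2$.

**Theorem 5.** *Fix $p$. Let each edge independently choose, once and for all, $\beta_e=\beta_{\rm opt}$ with probability $p$ and $\beta_e=1$ otherwise. With probability tending to one as $\ell\to\infty$, the relaxation time of the continuous scheme is*
$$\Theta(\ell^2)\ \text{ if }p<p_c,\qquad\qquad\Theta(\ell)\ \text{ if }p>p_c .$$
*In the second case the discrepancy is at most $1$ after $O(\ell\log(Kn))$ rounds. The constants depend on $p$ and $D$.*

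The proof uses three known facts. Clusters of a cube are formed with the open edges inside that cube.

- **(F1)** For $p<p_c$, the probability that a given vertex has an open path to distance $h$ is $e^{-\Omega(h)}$ [14, Theorem 5.4].
- **(F2)** For $p>p_c$, a cube of side $h$ has a cluster with $\Omega(h^D)$ vertices with probability $1-e^{-\Omega(h)}$. With probability tending to one, all of its clusters except the largest have diameter at most $\log^2h$ in the maximum norm. See [19] and [14, Section 7.4].
- **(F3)** For $p>p_c$, with probability tending to one, the graph Laplacian of the largest cluster of $[-h,h]^D$ has spectral gap $\Omega(h^{-2})$ [4], [15], [20].

*Proof.* Call the SOS edges open. Write $L=L_S+L_F$ for the contributions of the SOS and FOS edges. Then $\gamma^*$ is the gap of $L^*=L_F+L_S/c_0$, and $1-\lambda\le\gamma^*\le(1-\lambda)/c_0$. By Theorem 4 it suffices to show that $\gamma^*=O(\ell^{-2})$ for $p<p_c$ and $\gamma^*=\Omega(1/\ell)$ for $p>p_c$.

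**Case $p<p_c$.** Let $h_i$ be the largest distance from node $i$ to a node of its cluster. By (F1), with probability tending to one, all $h_i$ are below $\log^2\ell$. The variables $\min(h_i,\log^2\ell)^2$ have bounded means, and each depends only on edges within distance $\log^2\ell+1$ of $i$. Chebyshev's inequality therefore gives $\sum_ih_i^2=O(n)$ with probability tending to one.

Let $f_0(i)=\cos(2\pi i_1/\ell)$. Pick one node in each cluster, and let $f$ take the value of $f_0$ at that node throughout the cluster. Then $|f(i)-f_0(i)|\le2\pi h_i/\ell$, so $\|f-f_0\|^2=O(n/\ell^2)$. Since $L_Sf=0$,
$$\langle f,L^*f\rangle=\langle f,Lf\rangle\le2\langle f_0,Lf_0\rangle+4\|f-f_0\|^2=O(n/\ell^2).$$
The squared distance from $f$ to the constant vectors is $(\frac12+o(1))n$. Hence $\gamma^*=O(\ell^{-2})$.

**Case $p>p_c$.** Take a cube of odd side $\ell$ or $\ell-1$ in the torus, and let $\mathcal C$ be its largest cluster. Partition the torus into boxes $Q$, aligned with this cube, whose sides lie between $\lfloor\sqrt\ell\rfloor$ and $2\sqrt\ell$. By (F2) and a union bound, each box contains an open connected set of $\Omega(|Q|)$ nodes inside the cube. This set has diameter $\Omega(\sqrt\ell)$, so it belongs to $\mathcal C$. All of this holds with probability tending to one.

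Let $f\in\mathbb R^V$ have mean $a$ on $\mathcal C$ and mean $f_Q$ on $Q$. Since $|Q\cap\mathcal C|=\Omega(|Q|)$,
$$|Q|(f_Q-a)^2=O\Big(\sum_{i\in Q}(f_i-f_Q)^2+\sum_{i\in Q\cap\mathcal C}(f_i-a)^2\Big).$$
The full grid on $Q$ has spectral gap $\Omega(1/\ell)$. Summing over the boxes and applying (F3), we get
$$\sum_{i\in V}(f_i-a)^2=O\big(\ell\langle f,Lf\rangle+\ell^2\langle f,L_Sf\rangle\big)=O\big(\ell\langle f,L^*f\rangle\big).$$
Hence $\gamma^*=\Omega(1/\ell)$. ∎

It matters that edges keep their choice. If the coins are tossed afresh in each round, the expected load follows the uniform scheme with $\beta=1+p(\beta_{\rm opt}-1)$. Its friction is at least $(1-p)/2$. By Theorem 4, its relaxation time is $\Theta(\ell^2)$ for every fixed $p<1$.

### C. Parameters above $\beta_{\rm opt}$

The lower bound on $r$ in Theorem 4 needs the hypothesis $\beta_e\le\beta_{\rm opt}$. The following example is a discrete counterpart of the damped string of Castro and Cox [9], which comes to rest in finite time. Its parameters are the reciprocal pivots of Gaussian elimination on a path, which are also familiar as local relaxation factors.

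**Observation 1.** *On the homogeneous path $1,\dots,n$ with $\alpha_e=1/2$, give edge $(k,k+1)$ the parameter $2k/(k+1)$. Then the continuous scheme has $x(t)=\bar x$ for all $t\ge2n-2$.*

*Proof.* Let $U_k(t)=\sum_{i\le k}(x_i(t)-\bar x_i)$, so that $U_0=U_n=0$. The flow over $(k,k+1)$ is $U_k(t)-U_k(t+1)$. Put $W_k(t)=(k+1)U_k(t+1)-kU_{k+1}(t)$. For $t\ge1$ and $1\le k<n$, equation (1) becomes $W_k(t)=W_{k-1}(t-1)$.

Since $W_0=0$, we get $U_k(t+1)=\frac k{k+1}U_{k+1}(t)$ for $t\ge k$. Downward induction on $k$ gives $U_k(t)=0$ for $t\ge2n-1-k$. ∎

## V. Randomized Rounding for Mixed Schemes

In this section the network is homogeneous. The edges in a set $S$ use $\beta_{\rm opt}$, and those in $F=E\setminus S$ use FOS. As before, $L=L_S+L_F$. Let $\delta_k$ be the projection onto $H$ of the unit vector at node $k$, and define
$$\Gamma_k=\langle\delta_k,(c_0I+L_S)^{-1}\delta_k\rangle .$$

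### A. Deviation between Continuous and Discrete Mixed Schemes

**Theorem 6.** *Suppose $L_S\preceq\chi L_F$. Let $Z_k(t)$ be the deviation at node $k$ under randomized rounding, and let $\alpha_{\min}=\min_e\alpha_e$. For every round $t$ and every $h>0$,*
$$\Pr[\,|Z_k(t)|\ge h\,]\le2\exp\Big(-\frac{\alpha_{\min}h^2}{4d(\chi+1)(2\Gamma_k+1/(2\theta))}\Big).$$

We write the deviation as a weighted sum of rounding errors and apply a martingale bound, as in [21], [5] and [1]. The new step is the estimate of the weights in Lemma 7, which does not require $L_S$ and $L_F$ to commute.

Let $\sqrt{\alpha_e}\,\varepsilon_e(t)$ be the actual flow minus the scheduled flow. The difference between the discrete and the continuous process satisfies (2) with zero initial state and with $\varepsilon(t)$ added to the first equation. For the generating functions $\hat Z(w)=\sum_tZ(t)w^t$ and $\hat\varepsilon(w)$ this gives
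$$A(w)\hat Z=-B^T(I-w\sigma)^{-1}\hat\varepsilon,\qquad A(w)=\frac{1-w}wI+B^T\beta(I-w\sigma)^{-1}B .$$

We regard $A(w)$ as an operator on the complexification of $H$. It is invertible for $0<|w|\le1$, since otherwise $1/w$ would be an eigenvalue in (5). Also $A(w)^{-1}=wI+O(w^2)$ near $0$. So $A^{-1}$ is analytic on a neighborhood of the closed unit disc. As $A$ is symmetric,
$$Z_k(t)=\sum_{j=1}^{t}\langle a(j),\varepsilon(t-j)\rangle,\qquad\text{where}\quad\hat a(w)=-(I-w\sigma)^{-1}BA(w)^{-1}\delta_k. \tag{8}$$

**Lemma 7.** *If $L_S\preceq\chi L_F$, then $\sum_j\|a(j)\|^2\le(\chi+1)\big(2\Gamma_k+1/(2\theta)\big)$.*

*Proof.* The substitution $z=(1-w)/(1+w)$ maps the unit disc onto the right half-plane. It gives $\beta_e/(1-w\sigma_e)=(1+z)/(z+c_e)$. Hence $A=(1+z)Y(z)$, where
$$Y(z)=\frac{2z}{1-z^2}I+\frac{L_S}{z+c_0}+\frac{L_F}{z+1}.$$
Put $q(z)=Y(z)^{-1}\delta_k$ and $g(z)=\delta_k^Tq(z)$. Then $\hat a_e=-(Bq)_e/(\beta_e(z+c_e))$.

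For $z=\mathrm i\omega$ with $\omega$ real, define
$$J_S=\frac{q^*L_Sq}{c_0^2+\omega^2},\qquad J_F=\frac{q^*L_Fq}{1+\omega^2}.$$
The first term of $Y(\mathrm i\omega)$ is purely imaginary, and $g=(Yq)^*q$. Therefore
$$\operatorname{Re}g=c_0J_S+J_F,\qquad\|\hat a\|^2\le J_S+J_F .$$
The hypothesis gives $\omega^2J_S\le\chi(1+\omega^2)J_F$. Combining these relations,
$$\frac{c_0+\omega^2}{1+\omega^2}\,\|\hat a\|^2\le c_0J_S+\chi J_F+J_F\le(\chi+1)\operatorname{Re}g .$$
By Parseval's identity,
$$\sum_j\|a(j)\|^2=\frac1\pi\int_{\mathbb R}\frac{\|\hat a\|^2}{1+\omega^2}\,d\omega\le\frac{\chi+1}\pi\int_{\mathbb R}\frac{\operatorname{Re}g(\mathrm i\omega)}{c_0+\omega^2}\,d\omega. \tag{9}$$

The last integral is a Poisson integral, which we evaluate at a real point. We have $g=2\delta_k^TA^{-1}\delta_k/(1+w)$ and $A(-1)=L-2I$. Let
$$\nu=\langle\delta_k,(2I-L)^{-1}\delta_k\rangle\le1/(2\theta).$$
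The poles of $g$ and $\nu z$ at $w=-1$ cancel. So $g+\nu z$ is bounded and analytic in the closed right half-plane. On the imaginary axis its real part is $\operatorname{Re}g$. Poisson's formula at $z=\sqrt{c_0}$ yields
$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}g(\mathrm i\omega)}{c_0+\omega^2}\,d\omega=\frac{g(\sqrt{c_0})}{\sqrt{c_0}}+\nu .$$
Since $c_0<1$, we have $Y(\sqrt{c_0})\succeq(c_0I+L_S)/(2\sqrt{c_0})$. Thus $g(\sqrt{c_0})\le2\sqrt{c_0}\,\Gamma_k$, and (9) gives the claim. ∎

*Proof of Theorem 6.* Reveal the destinations of the randomly sent tokens one by one, in order of rounds. Allot $d$ steps to each node in each round, some of which may be unused. The rounding is unbiased given the past, so (8) is a sum of martingale differences, one for each step.

A step of node $i$ in round $t-j$ has values in an interval of length at most $2\max_{e\ni i}|a_e(j)|/\sqrt{\alpha_{\min}}$. The squares of these lengths sum to at most $(8d/\alpha_{\min})\sum_j\|a(j)\|^2$. The Azuma–Hoeffding inequality and Lemma 7 complete the proof. ∎

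### B. Results for the Torus

Theorem 4 asks for well-connected SOS edges, and Theorem 6 asks for well-connected FOS edges. We now meet both demands on the torus of Section IV-B, with $\ell$ divisible by four.

A *rail* is a line in direction $1$ whose other coordinates are all even. For each node $i$ on a rail and each direction $j\ge2$ with $i_1\equiv i_j\pmod4$, the two edges leading from $i$ to the next rail in the positive direction $j$ form a *rung*. Let $S$ consist of all rails and rungs. For $D=2$ this is a brick wall pattern containing $3/8$ of the edges.

**Theorem 8.** *For this pattern and fixed $D\ge2$:*

1. *The continuous scheme has discrepancy at most $1$ after $O(\ell\log(Kn))$ rounds.*
2. *In any given round, w.h.p., the deviation under randomized rounding at every node is $O(\log n)$ if $D=2$ and $O(\sqrt{\log n})$ if $D\ge3$.*

*Proof.* We first compare $L_F$ with $L$. Every hyperplane with odd first coordinate lies in $F$, and so does every line in direction $1$ that is not a rail. A node on a rail has at least one $F$-edge in direction $2$. So each node reaches an odd hyperplane in at most two steps in $F$. Consecutive odd hyperplanes are joined by $F$-lines passing within distance one of any node.

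Hence the endpoints of every edge are joined by an $F$-path of length $O(1)$. Each edge lies on $O(1)$ of these paths. Cauchy–Schwarz gives $L_S\preceq L\preceq\chi L_F$ with $\chi=O(1)$.

Let $V_S$ be the set of nodes incident to $S$, and let $\pi$ map each node to a nearest node of $V_S$. This moves a node by at most $D$. Nodes of $V_S$ at distance $O(1)$ are joined by $S$-paths of length $O(1)$. For $f\in\mathbb R^V$ and $\tilde f=f\circ\pi$, the same path argument gives
$$\|\tilde f\|^2=O(\|f\|^2),\quad\langle\tilde f,L\tilde f\rangle=O(\langle f,L_Sf\rangle),\quad\|f-\tilde f\|^2=O(\langle f,Lf\rangle). \tag{10}$$

*Proof of (1).* By (10), the squared distance from $f$ to the constant vectors is at most
$$2\|f-\tilde f\|^2+\frac{2\langle\tilde f,L\tilde f\rangle}{1-\lambda}=O\big(\ell\,\langle f,(L_F+L_S/c_0)f\rangle\big).$$
So $\gamma^*=\Omega(1/\ell)$, and Theorem 4 applies.

*Proof of (2).* Let $\Gamma=\log\ell$ if $D=2$, and $\Gamma=1$ otherwise. For $k\in V_S$ we have $\tilde f_k=f_k$. By (10),
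$$\Gamma_k\le\max_{f\neq0}\frac{f_k^2}{\langle f,(c_0I+L_S)f\rangle}=O\big(((c_0I+L)^{-1})_{kk}\big).$$
Expanding in the Fourier basis of the torus bounds this by
$$O\Big(\frac1{c_0n}+\frac1n\sum_{j\in\mathbb Z^D,\ 0<\|j\|_\infty\le\ell/2}\frac{\ell^2}{\|j\|^2}\Big)=O(\Gamma).$$
By Theorem 6 there is a constant $C$ such that, for all $k\in V_S$ and all $t$,
$$\mathbb E\exp\big(Z_k(t)^2/(C\Gamma)\big)\le2. \tag{11}$$

A node $k\notin V_S$ has only FOS edges. Rounding errors are bounded by $d$, so $Z_k(t+1)=\sum_jM_{kj}Z_j(t)+O(1)$. Unroll this recursion along the random walk with matrix $M$, stopping when the walk hits $V_S$ or the time index reaches $0$. From any node, the walk hits $V_S$ within $D$ steps with probability $\Omega(1)$. Its expected hitting time is therefore $O(1)$.

Thus, up to an additive $O(1)$, $Z_k(t)$ is a convex combination of $0$ and of variables $Z_j(t')$ with $j\in V_S$. The coefficients are deterministic. By Jensen's inequality this combination also satisfies (11). Markov's inequality and a union bound give $\max_k|Z_k(t)|=O(\sqrt{\Gamma\log n})$ w.h.p. ∎

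### C. Other Networks

A general graph need not split into two well-connected subgraphs. One can instead run two streams over each link and round them separately. This still requires only one remembered integer per link.

**Theorem 9.** *Take a connected simple $d$-regular homogeneous network with $n\ge3$ and $\alpha_e=1/(2d)$. Replace each edge by an SOS edge and an FOS edge of half the weight. The continuous scheme has discrepancy at most $1$ after $O(\log(Kn)/\sqrt{1-\lambda})$ rounds. In any given round, w.h.p., the deviation under randomized rounding at every node is*
$$O\Big(\frac{d\sqrt{\log n}}{(1-\lambda)^{1/8}}\Big).$$

*Proof.* Here $\theta\ge1/2$, $L_S=L_F=L/2$ and $\gamma^*\ge(1-\lambda)/(2c_0)$. Theorem 4 gives the running time. By Theorem 6 it remains to show that $\Gamma_k=O(c_0^{-1/2})$.

Let $f\in H$ satisfy $f_k=1$, and let $U=\{i:f_i>1/2\}$. Then $U\ne V$ and $1\le|U|\le4\|f\|^2$. We claim that $\langle f,Lf\rangle\ge1/(40|U|)$.

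If $|U|\le d/2$, then $k$ has at least $d/2$ neighbors outside $U$, and $\langle f,Lf\rangle\ge1/16$. Otherwise, take a shortest path from $k$ to $V\setminus U$, say with $h$ edges. Its first $h-1$ nodes have all their neighbors in $U$, and no node is adjacent to more than three of them. So $h\le1+3|U|/d\le5|U|/d$. Cauchy–Schwarz along the path gives $\langle f,Lf\rangle\ge1/(8dh)\ge1/(40|U|)$.

It follows that $\|f\|^2\langle f,Lf\rangle\ge1/160$. Hence $c_0\|f\|^2+\langle f,L_Sf\rangle=\Omega(\sqrt{c_0})$. The minimum of the left side over all such $f$ is $1/\Gamma_k$. ∎

## VI. Conclusion

The edges of a network need not agree on the order of their diffusion scheme. With parameters in $[1,\beta_{\rm opt}]$ and eigenvalues bounded away from $-1$, arbitrary switching retains first order speed, and a static mixture converges like diffusion on a reweighted network. On tori, a suitable pattern combines second order speed with at most logarithmic rounding deviation.

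Three questions remain open. Theorem 5 does not cover $p=p_c$. Our rounding bound does not apply to random mixtures, because their FOS edges are typically disconnected. Finally, we have not proved lower bounds matching the deviations in Theorems 8 and 9.
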